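\documentclass[a4paper,10pt]{article}

\usepackage{times}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\out}{\mathit{out}}
\newcommand{\natom}{\mathit{natom}}
\newcommand{\patom}{\mathit{patom}}
\newcommand{\sink}{{\dagger}}
\newcommand{\can}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\dual}[1]{[\![ #1]\!]}

\title{A Short Soundness Proof for Sub-model Verification\\
of Strategic Properties under Imperfect Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model checking ATL$^*$ is undecidable when agents have imperfect information
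and perfect recall. Ferrando and Malvone gave a partial procedure that
combines perfect-information sub-models with CTL$^*$ model checking, and their
main theorem states that its conclusive answers are correct. We give a short,
self-contained proof of this theorem for all their models and all ATL$^*$
formulas. It rests on one fact about strategies and one chain of inequalities,
which treats both kinds of sub-model and both strategic operators at once. We
make two conventions explicit: sub-models contain the initial state, and the
outermost sub-formulas recorded by the procedure are the ones replaced by
atoms. A two-state example shows that neither can simply be dropped. We also
prove that a one-line change to the procedure makes both unnecessary.
\end{abstract}

\section{Introduction}

Alternating-time Temporal Logic (ATL) and its extension ATL$^*$ describe what
coalitions of agents can enforce~\cite{AHK02}. With imperfect information and
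perfect recall, neither logic has a decidable model checking
problem~\cite{DT11}. Ferrando and Malvone~\cite{FM21} therefore proposed a
procedure that may answer ``unknown''. It selects a set $W$ of states that the
relevant agents can tell apart, and redirects every transition leaving $W$ to a
sink. Strategic sub-formulas are checked twice, with all atoms false at the
sink and with all atoms true there. The results are substituted into the input
formula, and what remains is approximated by a universal and an existential
CTL$^*$ formula.

Their main result~\cite[Theorem~5]{FM21} is that the procedure is sound. The
proof uses four preservation lemmas, one for each kind of sub-model and one for
each CTL$^*$ translation, followed by a case analysis on the added atoms. We
prove the theorem from three observations.
\begin{enumerate}
\item Cut each path at its first exit from $W$. The sets of outcomes in the
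sub-model are then exactly the cuts of the sets of outcomes of uniform
strategies. This fact involves no formulas or labels.
\item Cutting a path can only remove labels in the first check and add labels
in the second. One application of monotonicity thus covers both sub-models and
both strategic operators, with no need for satisfaction on finite prefixes.
\item A strategic sub-formula that is true at the initial state is always
replaced by an atom in the existential translation. Negative answers therefore
need no preservation lemma for that translation.
\end{enumerate}

We read the procedure with two conventions that the pseudocode of~\cite{FM21}
does not spell out: sub-models contain the initial state, and the outermost
recorded sub-formulas are the ones replaced. Without either of them the
soundness statement is false. They place no restriction on the input model or
formula.

\paragraph{Structure of the work.}
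Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:scenario}
introduces a small example. Section~\ref{sec:procedure} describes the
procedure, and its last part, Section~\ref{sec:sound}, contains the whole
soundness proof. Section~\ref{sec:conv} examines the two conventions, and
Section~\ref{sec:concl} concludes.

\paragraph{Related work.}
The procedure and the soundness statement are due to Ferrando and
Malvone~\cite{FM21}, and our Lemma~\ref{lem:bounds} is a joint form, for nested
formulas, of their Lemmas~1 and~2. Their work has a conference
version~\cite{FM23} and extensions with runtime
verification~\cite{FM22,CFM25}. Our numbering and comparisons refer to the
arXiv text~\cite{FM21}; we have not examined the proofs printed
in~\cite{FM23,CFM25}.

The general ideas that we use are established ones. Bounding a negation-free
formula by a pessimistic and an optimistic labelling goes back to Bruns and
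Godefroid~\cite{BG00}. Comparing games by matching strategies and outcomes is
the method of alternating refinement~\cite{AHKV98}, adapted to uniform
memoryless strategies in~\cite{BCDJK21}. Strategies are transferred by
composition with a map on states in work on abstraction, such
as~\cite{BFJMM23}. The max--min reading of strategic operators is standard in
multi-valued ATL$^*$~\cite{JKKP20}. The soundness proof below does not rely on
any result of these papers.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of~\cite{FM21}, and write truth values as $0<1$.

\subsection{Model}

\begin{definition}
A \emph{concurrent game structure with imperfect information} (iCGS) $M$ has
finite nonempty sets $\Ag$ of agents, $AP$ of atoms and $S$ of states, an
initial state $s_I\in S$, and a labelling $V:S\to2^{AP}$. Each agent $i$ has a
finite set $\Act_i$ of actions and an equivalence relation $\sim_i$ on $S$. At
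a state $s$, agent $i$ has a nonempty set $d(i,s)\subseteq\Act_i$ of enabled
actions, and $d(i,s)=d(i,s')$ whenever $s\sim_i s'$. A tuple $\vec a$ of
actions enabled at $s$, one per agent, determines a successor
$\delta(s,\vec a)\in S$.
\end{definition}

A \emph{history} is an element of $S^+$. We write $h\sim_i h'$ if the two
histories have equal length and are $\sim_i$-related at every position. A
\emph{path} is an infinite sequence $p=p_1p_2\cdots$ of states in which each
$p_{j+1}$ is a successor of $p_j$.

\subsection{Syntax}

\begin{definition}
The \emph{positive} state formulas $\varphi$ and path formulas $\theta$ are
\begin{align*}
\varphi&::=q\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid
  \can{\Gamma}\theta\mid\dual{\Gamma}\theta,\\
\theta&::=\varphi\mid\theta\land\theta\mid\theta\lor\theta\mid
  X\theta\mid\theta\,U\,\theta\mid\theta\,R\,\theta,
\end{align*}
with $q\in AP$ and $\Gamma\subseteq\Ag$. Allowing negation in both lines gives
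ATL$^*$.
\end{definition}

The constants true and false may be added without affecting any proof. A
formula $Q\theta$, where $Q$ is $\can{\Gamma}$ or $\dual{\Gamma}$, is called
\emph{strategic}. We write $\Ag(\varphi)$ for the union of the coalitions
occurring in $\varphi$.

Given a positive state formula $\varphi$, let $\Lambda$ consist of the atoms and
the strategic sub-formulas of $\varphi$. We call its elements \emph{letters}.
Thus $\varphi$ is built from letters with $\land$ and $\lor$. In each strategic
letter $Q\theta$, we view $\theta$ as a negation-free formula of linear
temporal logic (LTL) whose propositions are shorter letters.

\subsection{Semantics}

A \emph{strategy} $\sigma_i$ for agent $i$ maps each history to an action
enabled for $i$ at its last state. It is \emph{uniform} if $h\sim_i h'$ implies
$\sigma_i(h)=\sigma_i(h')$. A joint strategy $\Sigma=(\sigma_i)_{i\in\Gamma}$
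is uniform if all its members are. Its set of \emph{outcomes}
$\out_M(s,\Sigma)$ consists of the paths $p$ from $s$ such that each $p_{j+1}$
equals $\delta(p_j,\vec a)$ for some enabled $\vec a$ with
$a_i=\sigma_i(p_1\cdots p_j)$ for all $i\in\Gamma$.

Since enabled actions always exist, every finite play that follows $\Sigma$
extends to an outcome. In particular $\out_M(s,\Sigma)\neq\emptyset$. Uniform
strategies also exist: fix one enabled action for each equivalence class.

\begin{definition}
We have $M,s\models q$ iff $q\in V(s)$. We have
$M,s\models\can{\Gamma}\theta$ iff $\Gamma$ has a uniform joint strategy
$\Sigma$ such that every path in $\out_M(s,\Sigma)$ satisfies $\theta$. The
formula $\dual{\Gamma}\theta$ means $\neg\can{\Gamma}\neg\theta$. Boolean and
temporal operators are read as in LTL, and a state formula holds on a path iff
it holds at its first state. Finally, $M\models\varphi$ means
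$M,s_I\models\varphi$.
\end{definition}

The CTL$^*$ quantifiers $A$ (all paths) and $E$ (some path) are
$\can{\emptyset}$ and $\dual{\emptyset}$.

Let $L(s)\subseteq\Lambda$ be the set of letters true at $s$ in $M$. We apply
labellings to paths position by position, and write $\theta(w)\in\{0,1\}$ for
the value of $\theta$ on a word $w\in(2^\Lambda)^\omega$. The semantics of a
strategic letter then reads
\begin{equation}\label{eq:sem}
\can{\Gamma}\theta\in L(s)
\quad\text{iff}\quad
\max_{\Sigma}\ \min_{p\in\out_M(s,\Sigma)}\theta(L(p))=1,
\end{equation}
where $\Sigma$ ranges over the uniform joint strategies of $\Gamma$. For
$\dual{\Gamma}\theta$ the operators are $\min_\Sigma\max_p$. References
to~\eqref{eq:sem} cover both forms.

A negation-free LTL formula $\theta$ is \emph{monotone}: if, for all $j$, each
letter of $\theta$ that lies in $w_j$ also lies in $w'_j$, then
$\theta(w)\le\theta(w')$. This holds because $\land$, $\lor$, $X$, $U$ and $R$
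are monotone in their arguments.

\section{Docking robot scenario}\label{sec:scenario}

A robot, the only agent, is either away from its dock ($s_I$) or docked ($t$).
It cannot sense which, so $s_I\sim_1t$. The actions $\mathit{go}$ and
$\mathit{stay}$ are enabled at both states. From $s_I$ they lead to $t$ and
$s_I$ respectively, and from $t$ both lead to $t$. The atom $q$ holds only at
$t$. The formulas
\[
\varphi_1=\can{1}Xq,\qquad \varphi_2=\can{1}X(q\land\varphi_1)
\]
are true at both states, since always playing $\mathit{go}$ is a uniform
strategy.

\section{The procedure}\label{sec:procedure}

We first describe what Algorithms~1--5 of~\cite{FM21} compute on an iCGS $M$
and an ATL$^*$ formula $\varphi$. We then prove soundness.

\subsection{Phase 0: preprocessing}

Negations are pushed down to the atoms. Each $\neg q$ is then replaced by a
fresh atom that holds exactly where $q$ fails. This preserves the truth value
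of $\varphi$, so from now on $\varphi$ is positive.

\subsection{Phase 1: find sub-models}

Start from $S$. As long as the current set contains distinct states
$s\sim_i s'$ with $i\in\Ag(\varphi)$, branch on deleting $s$ or deleting $s'$.
Every set $W$ at which this search stops is \emph{separated}: for each
$i\in\Ag(\varphi)$, it contains at most one state of each $\sim_i$-class.

\begin{definition}
For a separated set $W$, the game $N$ has states $W\cup\{\sink\}$, where
$\sink$ is a new state. At states of $W$ it has the enabled actions and
transitions of $M$, except that every successor outside $W$ is replaced by
$\sink$. At $\sink$ all actions are enabled and lead to $\sink$. The
\emph{negative} and \emph{positive sub-models} are $N$ labelled by $V$ on $W$,
with no atoms and with all atoms at $\sink$, respectively.
\end{definition}

The sets passed to the next phase are called \emph{candidates}. Our first
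convention is the following.
\begin{itemize}
\item[(C1)] The candidates are the sets $W$ found by the search that contain
$s_I$.
\end{itemize}
In~\cite[Definitions~6 and~7]{FM21} the initial state of a sub-model is written
$s'_I$, and the search has no test for $s_I$. The requirement $s_I\in W$ is
explicit when the same authors restate these
definitions~\cite[Definitions~7 and~8]{FM22}.

\subsection{Phase 2: check sub-formulas}

This phase computes two labellings $L_n,L_p:W\cup\{\sink\}\to2^\Lambda$. At the
sink they are fixed by
\[
L_n(\sink)=\emptyset,\qquad L_p(\sink)=\Lambda.
\]
For $s\in W$ and $v\in\{n,p\}$, the atoms in $L_v(s)$ are those in $V(s)$. The
strategic letters are decided from the inside out, under perfect information:
\begin{equation}\label{eq:sub}
\can{\Gamma}\theta\in L_v(s)
\quad\text{iff}\quad
\max_{\Sigma'}\ \min_{p'\in\out_N(s,\Sigma')}\theta(L_v(p'))=1.
\end{equation}
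Here $\Sigma'$ ranges over all joint strategies of $\Gamma$ in $N$, and for
$\dual{\Gamma}\theta$ the operators are $\min_{\Sigma'}\max_{p'}$. A strategic
letter is \emph{$v$-recorded} if it lies in $L_v(s)$ for some $s\in W$. These
are the sub-formulas stored in the list $\mathit{result}$ of~\cite{FM21}.

\subsection{Phase 3: CTL$^*$ verification}

The model $M'$ is $M$ with fresh atoms $\natom_\chi$ and $\patom_\chi$ for each
strategic letter $\chi$. They hold exactly at the states $s\in W$ with
$\chi\in L_n(s)$ and $\chi\in L_p(s)$, respectively. Recorded sub-formulas are
replaced by these atoms, and the remaining strategic operators by path
quantifiers. Our second convention settles the case of nested sub-formulas.
\begin{itemize}
\item[(C2)] The outermost recorded sub-formulas are replaced, whether or not
their own sub-formulas are recorded.
\end{itemize}
Formally, the translations $\varphi_A$ and $\varphi_E$ fix atoms and commute
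with Boolean and temporal operators. For $\chi=Q\theta$ they are
\[
\chi_A=\begin{cases}\natom_\chi&\text{if $\chi$ is $n$-recorded,}\\
A\,\theta_A&\text{otherwise,}\end{cases}
\qquad
\chi_E=\begin{cases}\patom_\chi&\text{if $\chi$ is $p$-recorded,}\\
E\,\theta_E&\text{otherwise.}\end{cases}
\]

\begin{example}\label{ex:run}
For the robot and $\varphi_1$, the only candidate is $W=\{s_I\}$, and
$\mathit{go}$ leads to $\sink$. So $\varphi_1$ is $p$-recorded but not
$n$-recorded. At $s_I$, the formula $(\varphi_1)_A=AXq$ is false and
$(\varphi_1)_E=\patom_{\varphi_1}$ is true.

Note that $\patom_{\varphi_1}$ fails at $t$, although $\varphi_1$ holds there.
The positive atoms thus need not over-approximate their formulas outside $W$,
which the proof of~\cite[Theorem~5]{FM21} takes for granted. Our proof consults
them only at $s_I$.
\end{example}

\subsection{The overall model checking procedure}

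Algorithm~\ref{alg:all} puts the phases together.

\begin{algorithm}[ht]
\footnotesize
\caption{The procedure of~\cite{FM21} on input $(M,\varphi)$, with (C1) and (C2)}
\label{alg:all}
\begin{algorithmic}[1]
\State make $\varphi$ positive (Phase 0);
\For{each candidate $W$ (Phase 1)}
  \State compute $L_n$ and $L_p$ (Phase 2);
  \State build $M'$, $\varphi_A$ and $\varphi_E$ (Phase 3);
  \If{$M'\not\models\varphi_E$} \Return $\bot$; \EndIf
  \If{$M'\models\varphi_A$} \Return $\top$; \EndIf
\EndFor
\State \Return $?$;
\end{algorithmic}
\end{algorithm}

For completeness we include the time bound of~\cite[Theorem~4]{FM21}. It plays
no part in the soundness proof.

\begin{theorem}
Algorithm~\ref{alg:all} runs in doubly exponential time.
\end{theorem}

\begin{proof}
The search of Phase~1 is a binary tree of depth at most $|S|$, so it has at
most $2^{|S|}$ leaves. Each candidate needs polynomial work and
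$O(|S|\,|\varphi|)$ calls to ATL$^*$ model checking with perfect information
and perfect recall, counting the two CTL$^*$ checks. That problem is in
2EXPTIME~\cite{AHK02}.
\end{proof}

\subsection{Soundness}\label{sec:sound}

Fix a separated set $W$. The \emph{cut} $\hat p$ of a path $p$ of $M$ is given
by $\hat p_j=p_j$ if $p_1,\dots,p_j\in W$, and $\hat p_j=\sink$ otherwise.

\begin{lemma}\label{lem:cut}
Let $s\in W$ and $\Gamma\subseteq\Ag(\varphi)$. The sets $\out_N(s,\Sigma')$,
for joint strategies $\Sigma'$ of $\Gamma$ in $N$, are exactly the sets
$\{\hat p: p\in\out_M(s,\Sigma)\}$, for uniform joint strategies $\Sigma$ of
$\Gamma$ in $M$.
\end{lemma}

\begin{proof}
The two sets are equal whenever $\Sigma$ and $\Sigma'$ agree on $W^+$. Indeed,
after a history in $W^+$ the same joint actions are then allowed in both games.
They give the same successors, except that $N$ moves to $\sink$ when $M$ leaves
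$W$. After such a move $N$ stays at $\sink$, while the play in $M$ extends to
some outcome, whose remainder the cut discards.

A strategy in either game can be copied to the other on $W^+$ and completed
with arbitrary enabled actions. So it remains to make a strategy $\sigma_i$ of
an agent $i\in\Gamma$ in $M$ uniform without changing it on $W^+$. As $W$ is
separated, we can choose one representative in each $\sim_i$-class so that all
states of $W$ are chosen. Let $r_i(h)$ be the history $h$ with each state
replaced by its representative. Then $\sigma_i\circ r_i$ is a strategy, because
equivalent states enable the same actions. It is uniform, because
$h\sim_i h'$ implies $r_i(h)=r_i(h')$. It agrees with $\sigma_i$ on $W^+$,
where $r_i$ is the identity.
\end{proof}

We can therefore evaluate \eqref{eq:sem} and \eqref{eq:sub} over the same
strategies and paths, and only the labels remain to be compared.

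\begin{lemma}\label{lem:bounds}
For every $s\in W$ we have $L_n(s)\subseteq L(s)\subseteq L_p(s)$.
\end{lemma}

\begin{proof}
We prove the inclusions for one letter $\chi$ at a time, by induction on its
length. On atoms the three labellings agree. For $\chi=Q\theta$, every path
$\pi$ of $M$ satisfies
\[
\theta(L_n(\hat\pi))\ \le\ \theta(L(\pi))\ \le\ \theta(L_p(\hat\pi)).
\]
This is monotonicity: for the letters of $\theta$, the required inclusions hold
by induction where $\hat\pi_j=\pi_j\in W$, and they read
$\emptyset\subseteq L(\pi_j)\subseteq\Lambda$ where $\hat\pi_j=\sink$.

Apply the two operators of~\eqref{eq:sem} for $Q$, over uniform $\Sigma$ and
$\pi\in\out_M(s,\Sigma)$, to all three terms. Maxima and minima preserve the
inequalities. The middle term becomes the truth value of $\chi\in L(s)$. By
Lemma~\ref{lem:cut} and~\eqref{eq:sub}, the outer terms become those of
$\chi\in L_n(s)$ and $\chi\in L_p(s)$.
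\end{proof}

The main theorem of~\cite{FM21} now follows.

\begin{theorem}\label{thm:sound}
Let $M$ be an iCGS and $\varphi$ an ATL$^*$ formula. If the procedure, read
with \textup{(C1)} and \textup{(C2)} as in Algorithm~\ref{alg:all}, returns a
value $k\neq{?}$, then $M\models\varphi$ iff $k=\top$.
\end{theorem}

\begin{proof}
We show that, for every candidate $W$,
\[
M'\models\varphi_A\ \Longrightarrow\ M\models\varphi
\ \Longrightarrow\ M'\models\varphi_E .
\]
The first implication justifies the answer $\top$ and the second the answer
$\bot$. Since $\varphi$ is built from letters with $\land$ and $\lor$, it
suffices to prove them for each letter $\chi$. Atoms are unchanged, so let
$\chi=Q\theta$.

For the first implication, we show by induction that $M',s\models\chi_A$
implies $\chi\in L(s)$ for all $s\in S$. If $\chi_A=\natom_\chi$, this is
Lemma~\ref{lem:bounds}. Otherwise every path $p$ from $s$ satisfies $\theta_A$,
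so $\theta(L(p))=1$ by induction and monotonicity. The maximum and minimum
in~\eqref{eq:sem} are over nonempty sets, so they give $1$.

For the second, let $\chi\in L(s_I)$. Since $s_I\in W$, Lemma~\ref{lem:bounds}
gives $\chi\in L_p(s_I)$. Hence $\chi$ is $p$-recorded, and
$\chi_E=\patom_\chi$ holds at $s_I$.
\end{proof}

The proof also applies if the labels added for earlier candidates are kept in
$M'$. Each $\natom_\chi$ still implies $\chi$, and additional labels
$\patom_\chi$ do not affect the last paragraph.

\section{The two conventions}\label{sec:conv}

The proof for the answer $\top$ used neither (C1) nor (C2). For the answer
$\bot$, the robot shows that each is needed.

\begin{example}
Drop (C1) and run the procedure on $\varphi_1$. The set $\{s_I\}$ gives no
answer, by Example~\ref{ex:run}. For $W=\{t\}$, the formula $\varphi_1$ is both
$n$-recorded and $p$-recorded, and its two atoms hold only at $t$. Both
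translations are then false at $s_I$. In either order of the candidates the
answer is $\bot$, although $M\models\varphi_1$.
\end{example}

\begin{example}
Keep (C1) and consider $\varphi_2$ with $W=\{s_I\}$. Both $\varphi_1$ and
$\varphi_2$ are $p$-recorded. If, contrary to (C2), only the inner formula is
replaced, the existential translation is $EX(q\land\patom_{\varphi_1})$. It is
false, because $q$ holds only at $t$ and $\patom_{\varphi_1}$ only at $s_I$.
The answer is $\bot$, although $M\models\varphi_2$.
\end{example}

In both examples a positive atom is read outside $W$, where it is false by
default. Reversing that default removes the need for the conventions.

\begin{proposition}
Let $\varphi$ be positive and let $W$ be any separated set. Let $M''$ be $M'$
with every $\patom_\chi$ also made true on $S\setminus W$. Form $\varphi_A$
(resp.\ $\varphi_E$) by replacing any non-overlapping occurrences of strategic
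letters $\chi$ with $\natom_\chi$ (resp.\ $\patom_\chi$), and the remaining
strategic operators with $A$ (resp.\ $E$). Then
\[
M''\models\varphi_A\ \Longrightarrow\ M\models\varphi
\ \Longrightarrow\ M''\models\varphi_E .
\]
\end{proposition}

\begin{proof}
The first implication is proved exactly as in Theorem~\ref{thm:sound}. For the
second, we show by induction on occurrences of letters that $\chi\in L(s)$
implies $M'',s\models\chi_E$ for all $s\in S$. Atoms are unchanged. If
$\chi_E=\patom_\chi$, use Lemma~\ref{lem:bounds} when $s\in W$ and the new
labels when $s\notin W$. Otherwise $\chi=Q\theta$ and $\chi_E=E\,\theta_E$.
By~\eqref{eq:sem}, some path $p$ from $s$ has $\theta(L(p))=1$. This path
satisfies $\theta_E$ by induction and monotonicity.
\end{proof}

\section{Conclusions and Future work}\label{sec:concl}

Under conventions (C1) and (C2), the soundness of the procedure of Ferrando and
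Malvone comes down to two facts. Uniformity does not constrain play inside a
separated set, and negation-free formulas are monotone in the labels. If the
positive atoms are made true outside the separated set, the conventions can be
dropped.

The strategy $\sigma_i\circ r_i$ of Lemma~\ref{lem:cut} is built for each agent
independently of the coalition and of its goal. It would be natural to ask how
far the same argument applies to Strategy Logic, an extension proposed
in~\cite{FM21}.

\end{document}
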